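# The Coarsest Open-loop Optimality-preserving Reduction of Mass-action Reaction Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mass-action reaction network whose rates may vary independently within intervals is a nonlinear control system. Larsen et al. gave a sufficient condition under which summing species over the blocks of a partition leaves optimal costs unchanged. We study how far a network can be reduced when macro-variables may be nonlinear. For given polynomial observables, we construct a polynomial map and a reduced system that has exactly the projected trajectories, on every horizon on which the network stays bounded. Optimal reduced controls can be applied to the network in open loop. The map is the coarsest among all maps with this property, whatever their regularity, and it has the least dimension among all analytic optimality-preserving maps. Built on a small ball around a generic state, it is the coarsest of all optimality-preserving maps on that ball. On the whole orthant the map is computable, deciding whether its dimension reaches a given value is $\exists\mathbb R$-complete, and lumpability of two states by an unrestricted map is undecidable. For linear maps and observables we give a necessary and sufficient condition and a deterministic polynomial-time minimization algorithm.

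## I. Introduction

Chemical reaction networks (CRNs) model populations in biochemistry and epidemiology. A rate that an experimenter can tune, or that is known only up to an interval, is naturally treated as a bounded input. Controller design and reachability analysis then become nonlinear optimal control problems, whose cost grows quickly with the number of species. This motivates the search for smaller models with the same optimal costs.

Larsen, Toller, Tribastone, Tschaikowski and Vandin [1] obtained such models from *species equivalences*, which are partitions of the species satisfying certain identities between rates. Their main result [1, Theorems 3–5] states that a lumped network matches the block sums of the original trajectories to any accuracy. It therefore has the same optimal values, and an optimal control is recovered from a state-dependent quadratic program. The coarsest species equivalence is computable in polynomial time. The condition is only sufficient, however, and it concerns only block sums. It does not say how small an optimality-preserving model can be.

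We address this question for polynomial observables and nonlinear macro-variables. To push a quantity up as fast as possible, one sets each rate to its upper or lower bound according to a vector of signs. We show that only controls in the span of these sign vectors are needed. We alternate between adding sign vectors and adding derivatives along them, and arrive at a subspace $W$ of controls and a polynomial map $\Phi$ whose image has some dimension $d$. We prove the following.

- The map $\Phi$ has at most $2d+1$ components and yields a lumped system with exactly the projected trajectories, provided the network stays bounded. Optimal lumped controls are optimal for the network as they stand (Theorem 1).
- $\Phi$ is a function of every map that allows such open-loop reconstruction. Every analytic optimality-preserving map, open-loop or not, has rank at least $d$ (Theorem 2).
- Optimality-preserving linear maps have an exact characterization, and all of them are open-loop. For linear observables, the coarsest one is computable in polynomial time (Theorem 3). Species equivalences are a proper special case.
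- On a small ball around a generic state, the construction is coarsest among all optimality-preserving maps. At a randomly drawn state, local macro-variables can be found in randomized polynomial time (Theorem 4).
- On the whole orthant, $\Phi$ is computable and deciding $d\ge k$ is $\exists\mathbb R$-complete (Theorem 5). Whether some unrestricted optimality-preserving map identifies two given states is undecidable (Theorem 6).

The gain over [1] can be arbitrarily large. The $\ell$-site binding model of [1], reduced there to $\ell+2$ variables, reduces to three variables and one input when the free ligand is observed. Our running example has no nontrivial linear reduction, yet it has $d=2$. We treat only the deterministic semantics, and our lumped system need not be a mass-action network.

*Related work.* Besides [1], the closest work is [2]. For positive bilinear systems it characterizes the optimality-preserving matrices that are nonnegative and have rows with disjoint supports. It also gives a state-independent reconstruction formula, and it leaves nonlinear reductions to future work. We borrow from it the use of short horizons to obtain necessary conditions. Linear networks with additive inputs are treated in [3].

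Without controls, exact linear and nonlinear lumping were analyzed in [4], [5], and CLUE [6] computes the smallest linear lumping. Our linear algorithm adapts its iteration to a family of matrices that depends on the current subspace. Linear maps that lump a network for all rates in an open set are very restricted [7]. We avoid that restriction by retaining only a slice of the controls.

Bisimulations and quotients of nonlinear control systems are characterized geometrically in [8], [9]. Once $W$ is known, our lumped system is the classical quotient by an observation space [10]. The use of Hilbert's basis theorem for such quotients goes back to [11], and the computation of their rank by power series to [12]. What we add is the identification of $W$, the minimality of the resulting reduction under bounded inputs, and its complexity.

*Paper outline.* Section II defines the control system and the notions of reduction. Section III constructs $W$ and $\Phi$, and Section IV proves preservation and minimality. Section V treats computation, and Section VI compares the reductions on examples. Section VII concludes, and Section VIII contains a deferred proof.

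## II. Controlled CRNs

A controlled CRN (CCRN) has $n$ species and $m$ reactions $\rho_r\to\pi_r$, where $\rho_r,\pi_r\in\mathbb N_0^n$. Reaction $r$ has a rate $\alpha_r(t)\in[\underline\alpha_r;\overline\alpha_r]\subseteq\mathbb R_{\ge0}$. Put
$$\nu_r=\pi_r-\rho_r,\qquad M_r(v)=\prod_A \frac{v_A^{\rho_r(A)}}{\rho_r(A)!}.$$
Write $\alpha_r=c_r+\delta_ru_r$, where $c_r$ is the midpoint and $\delta_r$ the half-length of the interval. The mass-action equations become
$$\partial_tv=f_0(v)+\sum_r u_rg_r(v),\qquad f_0=\sum_rc_rM_r\nu_r,\quad g_r=\delta_rM_r\nu_r. \tag{1}$$
A control is a measurable function with values in $U=[-1;1]^m$. The solution starting at $v$ is denoted by $v^u(t)$. The orthant $X=\mathbb R^n_{\ge0}$ is forward invariant.

For $w\in\mathbb R^m$, let $g_w=\sum_rw_rg_r$ and $f_w=f_0+g_w$. A vector field $F$ acts on functions by $F\phi=\nabla\phi\cdot F$, and on tuples componentwise.

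Throughout we fix a finite tuple $h$ of polynomial *observables* and a *region* $D$, that is, a nonempty convex set that is relatively open in $X$. The main case is $D=X$. Unless qualified, "open" means open in $\mathbb R^n$.

A pair $(v,T)$ is *admissible* if all solutions from $v$ exist on $[0;T]$ and remain in one compact subset of $D$. For $D=X$ this is the boundedness assumption of [1]. Every $v\in D$ is admissible for small $T$. We write $\mathfrak R_T(v;U_0)$ for the set of states reached at time $T$ with controls valued in $U_0\subseteq U$, and put $\mathfrak R_T(v)=\mathfrak R_T(v;U)$.

A function $\psi$ *factors through* a map $\Psi$ on a set $N$ if, for $v,v'\in N$, the equality $\Psi(v)=\Psi(v')$ implies $\psi(v)=\psi(v')$. When $N$ is not mentioned, it is $D$.

**Definition 1 (Reductions).** Let $\Psi$ be a map from $D$ to an arbitrary set, such that $h$ factors through $\Psi$. Below, $(v,T)$ and $(v',T)$ range over admissible pairs with $\Psi(v)=\Psi(v')$.

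1. $\Psi$ is *optimality-preserving* if always $\Psi(\mathfrak R_T(v))=\Psi(\mathfrak R_T(v'))$.
2. $\Psi$ is an *open-loop lumping* with control set $U_0\subseteq U$ if always
   - (a) $\Psi(\mathfrak R_T(v))=\Psi(\mathfrak R_T(v;U_0))$, and
   - (b) $\Psi(v^u(T))=\Psi(v'^{\,u}(T))$ for all controls $u$ valued in $U_0$.

Condition (b) says that the values of $\Psi$ form a control system with inputs in $U_0$. Condition (a) says that these inputs suffice. Hence an open-loop lumping is optimality-preserving, and its controls can be applied without measuring the original state.

**Remark 1.** Property 1 holds exactly when, for every final cost $K\circ\Psi$, the optimal value depends on the initial state only through $\Psi$. For the converse direction, take indicator functions as $K$. If $\Psi$ is continuous with values in $\mathbb R^l$, the smooth costs $K(y)=|y-y_0|^2$ already suffice, because the reachable sets are compact [13]. As in [1], a reduction must thus preserve the costs of all its macro-variables. Our minimality statements refer to this requirement.

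## III. Switching Patterns of Controlled CRNs

**Example 1.** Our running example has species $B,A_1,\dots,A_\ell$, region $X$, observable $h=v_B$, and reactions
$$A_i\xrightarrow{[1;3]}\emptyset,\qquad 2A_i\xrightarrow{[2;2]}2A_i+B\qquad(1\le i\le \ell).$$
Thus $\partial_tv_{A_i}=-(2+u_i)v_{A_i}$ and $\partial_tv_B=\sum_iv_{A_i}^2$.

For a polynomial $\phi$, let
$$\sigma_\phi(v)=\big(\operatorname{sgn}g_r\phi(v)\big)_{r\le m}\in\{-1,0,1\}^m .$$
This vector maximizes $f_u\phi(v)$ over $u\in U$.

**Definition 2 (Patterns and Closed Spaces).** A vector $s$ is a *pattern* of $\phi$ if $\sigma_\phi=s$ on a nonempty open subset of $D$. The patterns of a vector space $\mathcal P$ of polynomials are those of its members. The space is *closed* if $f_0\mathcal P\subseteq\mathcal P$ and $g_s\mathcal P\subseteq\mathcal P$ for every pattern $s$ of $\mathcal P$.

The polynomial ring is closed, and so is any intersection of closed spaces. Hence there is a least closed space $\mathcal O$ containing the components of $h$. We define
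$$W=\operatorname{span}\{\text{patterns of }\mathcal O\},\qquad \hat U=U\cap W,\qquad d=\max_{v\in\mathbb R^n}\dim\{\nabla\phi(v)\mid\phi\in\mathcal O\}.$$
By linearity, $f_w\mathcal O\subseteq\mathcal O$ for all $w\in W$. The space $\mathcal O$ may have infinite dimension, but a few of its members determine all the others.

**Proposition 1.** There is a tuple $\Phi$ of at most $2d+1$ members of $\mathcal O$ with the following property. For each $\phi\in\mathcal O$ and each compact $C\subseteq\mathbb R^n$, there is a $\kappa$ such that
$$|\phi(v)-\phi(v')|\le\kappa\,|\Phi(v)-\Phi(v')|\qquad(v,v'\in C). \tag{2}$$
The Jacobian of any finite tuple in $\mathcal O$ satisfying (2) has maximal rank $d$.

*Proof.* Consider the ideal of $\mathbb R[v,v']$ generated by all $\phi(v)-\phi(v')$ with $\phi\in\mathcal O$. By Hilbert's basis theorem, it is generated by the differences of finitely many $\phi_1,\dots,\phi_k\in\mathcal O$. Polynomials are bounded on $C\times C$, so this tuple satisfies (2).

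Let $\Phi$ be any finite tuple in $\mathcal O$ satisfying (2). If $\partial_v\Phi(v)\xi=0$, then (2) gives $\nabla\phi(v)\cdot\xi=0$ for all $\phi\in\mathcal O$. Hence the rows of $\partial_v\Phi(v)$ span the gradients of $\mathcal O$ at $v$. The maximal rank is therefore $d$, and so is the dimension of the semialgebraic set $\Phi(\mathbb R^n)$.

If $k>2d+1$, we remove a component by Whitney's projection argument, in the bi-Lipschitz form of [14]. Let $S$ be the closure of the set of vectors $(y-y')/|y-y'|$ with distinct $y,y'\in\Phi(\mathbb R^n)$. Semialgebraic maps and closure do not increase dimension [15, Section 2.8], so $\dim S\le2d<k-1$. Some line spanned by a rational vector therefore misses the compact symmetric set $S$. A linear map $P:\mathbb R^k\to\mathbb R^{k-1}$ with this line as kernel is bounded away from zero on $S$. Thus $P\Phi$ satisfies (2), and we repeat. ∎

**Definition 3 (Lumped System).** Let $\Phi$ be a tuple of $k$ members of $\mathcal O$ satisfying (2). The lumped system is
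$$\partial_ty=\hat f(y,\hat u),\quad \hat u(t)\in\hat U,\qquad\text{where }\hat f(\Phi(v),w)=f_w\Phi(v)\text{ for }w\in W. \tag{3}$$

The components of $f_w\Phi$ lie in $\mathcal O$. By (2), $\hat f$ is therefore well defined and Lipschitz in $y$ on $\Phi(C)$ for every compact $C$. It is affine in $w$. Given a compact $C$ containing the trajectories under study, we extend the coefficients of this affine map from $\Phi(C)$ to Lipschitz functions on $\mathbb R^k$. Then (3) has unique solutions. Theorem 1 shows that the choice of extension is immaterial.

**Example 2.** In Example 1, put $q=\sum_iv_{A_i}^2$. Then $f_0v_B=q$ and $f_0q=-4q$. For the $i$-th degradation reaction, $g_iv_B=0$ and $g_iq=-2v_{A_i}^2$. The patterns of $\operatorname{span}\{v_B,q\}$ are $0$ and $\pm s$, where $s$ is the indicator vector of the degradation reactions. Since $g_sq=-2q$, this span is $\mathcal O$. With $\Phi=(v_B,q)$, the lumped system is
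$$\partial_ty_1=y_2,\qquad\partial_ty_2=-(4+2\hat u)y_2,\qquad|\hat u|\le1 .$$

## IV. Optimality-preserving Lumping

### A. Preservation of Values and Reconstruction of Controls

We first show that restricting the controls to $\hat U$ loses no velocity of the macro-variables.

**Proposition 2.** For every $v\in D$,
$$\{f_u\Phi(v)\mid u\in U\}=\{f_u\Phi(v)\mid u\in\hat U\}.$$

*Proof.* Both sets are compact and convex, so it suffices to compare their support functions. For a direction $p$, put $\phi=p\cdot\Phi\in\mathcal O$. We need
$$\max_{u\in U}g_u\phi(v)=\max_{u\in\hat U}g_u\phi(v).$$
Suppose that $v$ is an interior point of $D$ at which none of the nonzero polynomials among the $g_r\phi$ vanishes. Then $\sigma_\phi$ is constant near $v$. The maximizer $\sigma_\phi(v)$ of the left side is thus a pattern, and lies in $\hat U$. Such points are dense in $D$, and both sides are continuous in $v$. ∎

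**Theorem 1 (Exact Lumping).** Let $\Phi$ be as in Definition 3 and let $(v,T)$ be admissible. Denote by $y^{\hat u}$ the solution of (3) with $y(0)=\Phi(v)$.

1. For every control $\hat u$ valued in $\hat U$, we have $\Phi(v^{\hat u}(t))=y^{\hat u}(t)$ on $[0;T]$.
2. For every control $u$ valued in $U$, there is a control $\hat u$ valued in $\hat U$ with $\Phi(v^u(t))=y^{\hat u}(t)$ on $[0;T]$.
3. For every functional $J$ on continuous paths, with values in $[-\infty;\infty]$,
$$\inf_uJ(\Phi\circ v^u)=\inf_{\hat u}J(y^{\hat u}),$$
and every minimizer on the right is a minimizer on the left.

In particular, $\Phi$ is an open-loop lumping with control set $\hat U$.

*Proof.* By the chain rule, $\Phi\circ v^{\hat u}$ solves (3). Uniqueness gives 1).

For 2), the function $G(t,w)=f_w\Phi(v^u(t))$ is continuous. By Proposition 2, the measurable function $G(t,u(t))$ takes its value in $G(t,\hat U)$ for each $t$. Since $\hat U$ is compact, Filippov's selection lemma [13] gives a measurable $\hat u(t)\in\hat U$ with $G(t,\hat u(t))=G(t,u(t))$ almost everywhere. Hence $\Phi\circ v^u$ solves (3) with control $\hat u$.

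Statement 3) follows from 1) and 2). The observables factor through $\Phi$ by (2). Condition (a) follows from 1) and 2). Condition (b) follows from 1), with $C$ chosen to contain the trajectories from both initial states. ∎

The functional $J$ may encode discontinuous costs and constraints on the path of the macro-variables. Reconstruction amounts to setting $\alpha_r(t)=c_r+\delta_r\hat u_r(t)$.

### B. Minimality

For a polynomial $\chi$ and $v\in D$, we have
$$\chi(v^u(T))=\chi(v)+\int_0^Tf_{u(t)}\chi(v)\,dt+O(T^2),$$
uniformly in $u$. Hence, for nonempty $U_0\subseteq U$,
$$\sup\chi\big(\mathfrak R_T(v;U_0)\big)=\chi(v)+T\sup_{u\in U_0}f_u\chi(v)+O(T^2). \tag{4}$$
For $U_0=U$, the coefficient of $T$ is $f_0\chi(v)+\sum_r|g_r\chi(v)|$.

Given a map $\Psi$, let $\mathcal P_N$ be the vector space of polynomials that factor through $\Psi$ on $N$.

**Proposition 3.** Let $\Psi$ be optimality-preserving and let $N\subseteq D$ be open. Then $f_0\mathcal P_N\subseteq\mathcal P_N$. If some $\phi\in\mathcal P_N$ has $\sigma_\phi=s$ throughout $N$, then also $g_s\mathcal P_N\subseteq\mathcal P_N$.

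*Proof.* Take $v,v'\in N$ with $\Psi(v)=\Psi(v')$, and take $\chi\in\mathcal P_N$. For small $T$, the two reachable sets lie in $N$ and have the same image under $\Psi$, hence under $\chi$. Applying (4) to $\chi$ and $-\chi$ shows that each of $f_0\chi$ and $\sum_r|g_r\chi|$ takes equal values at $v$ and $v'$. This gives the first claim.

Now let $\psi\in\mathcal P_N$. For small $\varepsilon>0$, the identity
$$\sum_r|g_r(\phi+\varepsilon\psi)|-\sum_r|g_r(\phi-\varepsilon\psi)|=2\varepsilon\,g_s\psi$$
holds at both $v$ and $v'$. Thus $g_s\psi(v)=g_s\psi(v')$. ∎

**Theorem 2 (Minimality).**

1. Let $\Psi$ be any open-loop lumping, with control set $U_0$. Then $\Phi$ factors through $\Psi$ on all of $D$, and the affine hull of $U_0$ has dimension at least $\dim W$.
2. Let $\Psi:D\to\mathbb R^l$ be optimality-preserving and analytic in the interior of $D$. Let $e$ be the maximal rank of its Jacobian there. Then $e\ge d$, and $\Phi$ factors through $\Psi$ on a neighborhood of each interior point of rank $e$.

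*Proof.* 1) We show that $\mathcal P=\mathcal P_D$ is closed. Call reaction $r$ *active* if $g_r\mathcal P\ne\{0\}$. Let $\Pi$ set the inactive coordinates of a vector to zero, and let $\mathcal A$ be the affine hull of $\Pi U_0$.

Let $\psi\in\mathcal P$ and $u\in U_0$. Apply (b) to the constant control $u$ and differentiate $\psi$ along the two trajectories at $T=0$. This gives $f_{\Pi u}\psi=f_u\psi\in\mathcal P$. Since $f_w\psi$ is affine in $w$,
$$f_w\mathcal P\subseteq\mathcal P\qquad\text{for all }w\in\mathcal A. \tag{5}$$

We claim that every pattern $s$ of a polynomial $\phi\in\mathcal P$ lies in $\mathcal A$. A real vector space is not a finite union of proper subspaces. Hence some $\psi\in\mathcal P$ has $g_r\psi\not\equiv0$ for all active $r$. In the open set where $\sigma_\phi=s$, choose $v$ with $g_r\psi(v)\ne0$ for all active $r$. For small $\varepsilon>0$, put
$$\chi^\pm=\phi\pm\varepsilon\psi,\qquad s^\pm=\sigma_{\chi^\pm}(v).$$
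The vectors $s^\pm$ are nonzero exactly in the active coordinates, and $s=(s^++s^-)/2$.

By (a) and (4),
$$\sup_{u\in U_0}\sum_ru_r\,g_r\chi^\pm(v)=\sum_r|g_r\chi^\pm(v)|.$$
A maximizer $u^\pm$ in the closure of $U_0$ must therefore agree with $s^\pm$ in all active coordinates. So $s^\pm=\Pi u^\pm\in\mathcal A$, and the claim follows.

The zero vector is a pattern of the zero polynomial, so $0\in\mathcal A$. Applying (5) to $w=0$ and to $w=s$ shows that $\mathcal P$ is closed. As $\mathcal P$ contains the observables, we get $\mathcal O\subseteq\mathcal P$, and then $W\subseteq\mathcal A$. Both assertions follow.

2) Call an interior point *regular* if $\partial_v\Psi$ has rank $e$ there. The interior of $D$ is connected, so the regular points form a dense open subset of it. Let $\mathcal P$ be the space of polynomials $\psi$ whose gradient lies in the row space of $\partial_v\Psi$ at all regular points. Equivalently, all minors of order $e+1$ of the Jacobian of $(\Psi,\psi)$ vanish. By analyticity, it is enough that they vanish on one nonempty open set.

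By the rank theorem, each regular point has arbitrarily small open neighborhoods $N$ of regular points in which the fibers of $\Psi$ are connected manifolds with tangent spaces $\ker\partial_v\Psi$. For every such $N$, the preceding paragraph gives $\mathcal P_N=\mathcal P$.

In particular, $\mathcal P$ contains the observables. Given a pattern $s$ of $\phi\in\mathcal P$, choose such an $N$ inside the open set where $\sigma_\phi=s$. Proposition 3 gives $f_0\mathcal P\subseteq\mathcal P$ and $g_s\mathcal P\subseteq\mathcal P$. So $\mathcal P$ is closed, and $\mathcal O\subseteq\mathcal P=\mathcal P_N$ for all $N$ as above. Finally, $\partial_v\Phi$ has rank $d$ on a dense open set, which contains a regular point. Hence $e\ge d$. ∎

## V. Computation of Lumpings

In algorithmic statements, rate bounds and coefficients are rational. Polynomials are given as lists of monomials, and exponents and stoichiometric coefficients are written in unary.

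We need a finite description of the span of sign vectors. Let $a_1,\dots,a_m\in\mathbb R^k$, and put $s(p)=(\operatorname{sgn}(p\cdot a_r))_r$. Call $p$ *transversal* if $p\cdot a_r\neq0$ whenever $a_r\ne0$. Group the nonzero $a_r$ into classes of parallel vectors. Given a class with first member $a_c$, its *class vector* has $r$-th entry $1$ if $a_r$ is a positive multiple of $a_c$, entry $-1$ if it is a negative multiple, and entry $0$ otherwise.

**Proposition 4.** Every $s(p)$ is a linear combination of class vectors. Every class vector equals $(s(p^+)-s(p^-))/2$ for some transversal $p^\pm$.

*Proof.* On the class of $a_c$, the vector $s(p)$ is $\operatorname{sgn}(p\cdot a_c)$ times the class vector. This gives the first claim. For the second, choose $p$ orthogonal to $a_c$ but to no nonzero $a_r$ outside its class. This excludes only finitely many proper subspaces of $a_c^\perp$. Then take $p^\pm=p\pm\varepsilon a_c$ with small $\varepsilon>0$. ∎

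### A. Linear Lumpings

For a matrix $L$ with $n$ columns, let $W_L$ be the span of the class vectors of $a_r=\delta_rL\nu_r$. Let $\mathcal F_L$ consist of $f_0$ and the fields $g_s$ for these class vectors $s$.

**Theorem 3 (Linear Lumping).** Let $D=X$, and suppose that $h$ factors through $v\mapsto Lv$. The following are equivalent.

1. The map $v\mapsto Lv$ is optimality-preserving.
2. For all $F\in\mathcal F_L$ and all $v$, the rows of $L\,\partial_vF(v)$ lie in the row space of $L$.
3. The map $v\mapsto Lv$ is an open-loop lumping with control set $U\cap W_L$.

In this case the lumped system is polynomial, with one input in $[-1;1]$ per class. For linear observables, there is a least row space of such a matrix $L$, and it is computable in deterministic polynomial time. So is the coarsest partition that refines a given one and whose block sums are optimality-preserving.

*Proof.* 1) ⇒ 2). On $N=\mathbb R^n_{>0}$ all $M_r$ are positive. Thus $\phi(v)=p\cdot Lv$ has $\sigma_\phi=s(p)$ throughout $N$. By Propositions 3 and 4, the components of $LF$ lie in $\mathcal P_N$ for all $F\in\mathcal F_L$. Their gradients therefore annihilate $\ker L$ on $N$, and hence everywhere.

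2) ⇒ 3). Each $LF$ is a polynomial in $Lv$. The ring $\mathbb R[Lv]$ is thus invariant under $f_0$ and under $g_w$ for $w\in W_L$. By the chain rule, its patterns have the form $s(p)$, so they lie in $W_L$. Hence this ring is closed.

Now carry out the construction of Section III with observables $Lv$. We get $\mathcal O\subseteq\mathbb R[Lv]$ and, by Proposition 4, $W=W_L$. The tuple $\Phi=Lv$ satisfies (2), and Theorem 1 applies. Class vectors have disjoint supports, so $U\cap W_L$ is a cube with one coordinate per class.

The implication 3) ⇒ 1) was noted after Definition 1.

For the algorithm, expand each $\partial_vF$ with $F\in\mathcal F_L$ into monomials with constant matrix coefficients $E$. If $\Lambda$ is the row space of $L$, let $\Gamma(\Lambda)$ be the sum of $\Lambda$ and all the spaces $\Lambda E$. By Proposition 4, $W_L$ is spanned by the vectors $(\operatorname{sgn}(\delta_r\lambda\nu_r))_r$ with $\lambda\in\Lambda$. So $W_L$ depends only on $\Lambda$ and grows with it. Consequently $\Gamma$ is well defined and monotone, and condition 2) says that $\Gamma(\Lambda)=\Lambda$.

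Iterating $\Gamma$ from the span of the observables reaches the least fixed point containing that span in at most $n$ rounds. We keep a basis of vectors of the form $\lambda E_1\cdots E_j$, where $\lambda$ is an observable and $j\le n$. These have polynomial bit length, so each round takes polynomial time.

For partitions, start from the block sums of the given partition. After each round, pass to the coarsest partition on whose blocks all current row vectors are constant, and take the span of its block sums. This operation is also monotone and only enlarges the space, so the same argument applies. ∎

**Remark 2.** Let $L$ sum over the blocks of a species equivalence of [1]. Fix $\eta\ne0$ and $\alpha\in\{\underline\alpha,\overline\alpha\}$. By the definition in [1], the sum of $\alpha_r$ over the reactions with $\rho_r=\rho$ and $L\nu_r=\eta$ depends on $\rho$ only through $L\rho$. By the multinomial theorem, $\sum_{r:L\nu_r=\eta}\alpha_rM_r$ is then a polynomial in $Lv$. By linearity, the same holds with $c_r$ or $\delta_r$ in place of $\alpha_r$. This gives condition 2). Every species equivalence is therefore an open-loop lumping. If it retains $h$, then $\Phi$ factors through it by Theorem 2.

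### B. Nonlinear Lumpings

A *list* is a sequence $\mathbf w=(w_1,\dots,w_q)$ in $\{-1,0,1\}^m$ with $0\le q\le m$. Let $\mathcal O[\mathbf w]$ be the least vector space that contains the observables and is invariant under $f_0,g_{w_1},\dots,g_{w_q}$. If all $w_i$ lie in $W$, then $\mathcal O[\mathbf w]\subseteq\mathcal O$. For such lists we have a stopping rule:

> (S) If all patterns of $\mathcal O[\mathbf w]$ lie in $\operatorname{span}\mathbf w$, then $\mathcal O[\mathbf w]$ is closed. Hence $\mathcal O[\mathbf w]=\mathcal O$ and $\operatorname{span}\mathbf w=W$.

To avoid enumerating exponentially many iterated derivatives, we use one symbolic input, as in [12]. With indeterminates $z_{ij}$ for $1\le i\le q$ and $j\ge0$, define
$$\mathcal D=f_0+\sum_iz_{i0}\,g_{w_i}+\sum_{i,j}z_{i,j+1}\frac{\partial}{\partial z_{ij}},\qquad Y_{\mathbf w}(v,z)=(h,\mathcal Dh,\dots,\mathcal D^{n-1}h).$$
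Let $e_{\mathbf w}$ be the maximal rank of $\partial_vY_{\mathbf w}$.

**Proposition 5.**

1. For every real $z$, the components of $Y_{\mathbf w}(\cdot,z)$ lie in $\mathcal O[\mathbf w]$.
2. Wherever $\partial_vY_{\mathbf w}(v,z)$ has rank $e_{\mathbf w}$, its rows span the gradients of $\mathcal O[\mathbf w]$ at $v$.
3. The degrees and the bit lengths of the coefficients of $Y_{\mathbf w}$, written over a common denominator, are polynomially bounded. Arithmetic circuits for $Y_{\mathbf w}$ and $\partial_vY_{\mathbf w}$ can be constructed, and evaluated at rational points, in polynomial time.

*Proof.* See Section VIII. ∎

**Theorem 4 (Local Lumping).** There is a nonzero polynomial $Q_0$ with the following property. If $v_0\in\mathbb R^n_{>0}$, $Q_0(v_0)\ne0$, and $D$ is a sufficiently small open ball centered at $v_0$, then the map $\Phi$ built for $D$ factors through every optimality-preserving map on $D$.

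Moreover, there is a randomized algorithm that takes a full-dimensional rational box in $\mathbb R^n_{>0}$ and an $\varepsilon\in(0;1)$, and draws $v_0$ uniformly from a grid in the box. With probability at least $1-\varepsilon$, the above conclusion holds at $v_0$, and the algorithm returns $W$, $d$, and circuits for $d$ polynomials that have the same fibers as $\Phi$, all valid on every sufficiently small ball centered at $v_0$. Its running time is polynomial in the input size and $\log(1/\varepsilon)$.

*Proof.* For each list $\mathbf w$, take one nonzero minor of order $e_{\mathbf w}$ of $\partial_vY_{\mathbf w}$. Take also all entries and all $2\times2$ minors of the matrix with columns $g_rY_{\mathbf w}$ that are not identically zero. Let $Q(v,z)$ be the product of these polynomials over all lists.

Suppose that $Q(v_0,z_0)\ne0$. Let $D\subseteq\mathbb R^n_{>0}$ be a ball centered at $v_0$ on which $Q(\cdot,z_0)$ has no zero. For each list, the vectors $a_r(v)=g_rY_{\mathbf w}(v,z_0)$ have the same class vectors at all $v\in D$, because their entries and $2\times2$ minors have constant signs.

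Start with the empty list. As long as some class vector lies outside $\operatorname{span}\mathbf w$, append it. This stops after at most $m$ steps.

By Proposition 4, a vector appended to $\mathbf w$ equals $(s(p^+)-s(p^-))/2$, with $p^\pm$ transversal at $v_0$. Put
$$\phi^\pm=p^\pm\cdot Y_{\mathbf w}(\cdot,z_0)\in\mathcal O[\mathbf w].$$
If $a_r(v_0)=0$, then $a_r$ vanishes on $D$. Hence $\sigma_{\phi^\pm}$ is constant near $v_0$. We take $D$ so small that all these finitely many sign vectors are constant on $D$.

Let $\Psi$ be optimality-preserving on $D$. We show by induction that each appended vector $w_i$ lies in $W$ and satisfies $g_{w_i}\mathcal P_D\subseteq\mathcal P_D$. The induction hypothesis and Proposition 3 give $\mathcal O[\mathbf w]\subseteq\mathcal O\cap\mathcal P_D$ for the current list. So the vectors $s(p^\pm)$ are patterns of $\mathcal O$, and Proposition 3 applies to $\phi^\pm$. This completes the step.

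Consider the final list. For $\phi\in\mathcal O[\mathbf w]$ and $v\in D$, Proposition 5 gives a $p$ with $g_r\phi(v)=p\cdot a_r(v)$ for all $r$. By Proposition 4, $\sigma_\phi(v)\in\operatorname{span}\mathbf w$. Rule (S) now gives
$$\mathcal O=\mathcal O[\mathbf w]\subseteq\mathcal P_D,\qquad W=\operatorname{span}\mathbf w,\qquad d=e_{\mathbf w}.$$
This proves the first statement with $Q_0=Q(\cdot,z_0)$, for any $z_0$ that makes this polynomial nonzero.

Choose $d$ components of $Y_{\mathbf w}(\cdot,z_0)$ whose gradients are independent at $v_0$. They factor through $\Phi$ by (2). Conversely, $\Phi$ factors through them near $v_0$, by Proposition 5 and the rank theorem.

There are at most $(m+1)3^{m^2}$ lists, so $\deg Q$ has an upper bound $\Delta$ of polynomial bit length. Draw each coordinate of $(v_0,z_0)$ independently from at least $\Delta/\varepsilon$ equally spaced rational values. By the Schwartz–Zippel lemma [16], $Q(v_0,z_0)=0$ has probability at most $\varepsilon$. The procedure evaluates at most $m+1$ Jacobians at this point, and so runs in polynomial time by Proposition 5. ∎

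On the whole orthant, one must also find the states at which new patterns occur. Recall that $\exists\mathbb R$ is the class of problems reducible in polynomial time to the existential theory of the reals. It contains NP. It consists exactly of the problems that have real certificates checkable in polynomial time with exact real arithmetic and comparisons [17, Section 1].

**Theorem 5 (Complexity).** Let $D=X$. Then $W$, $d$ and a tuple $\Phi$ as in Proposition 1 are computable. Deciding whether $d\ge k$ is $\exists\mathbb R$-complete. Hardness holds already for $k=9$, one linear observable, two controlled reactions, and at most two reactants per reaction.

*Proof.* *Membership.* A *step* from a list $\mathbf w$ consists of real vectors $v>0$, $z$ and $p$ such that, for every $r$, either $p\cdot g_rY_{\mathbf w}(v,z)\ne0$ or $g_rY_{\mathbf w}\equiv0$. The step appends the vector of signs of the numbers $p\cdot g_rY_{\mathbf w}(v,z)$. This vector is a pattern of $p\cdot Y_{\mathbf w}(\cdot,z)$. Hence all lists built by steps from the empty list lie in $W$.

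Suppose that such a list does not span $W$. By (S), some $\phi\in\mathcal O[\mathbf w]$ has a pattern $s\notin\operatorname{span}\mathbf w$. Choose $v>0$ and $z$ such that

- $\sigma_\phi(v)=s$,
- $\partial_vY_{\mathbf w}(v,z)$ has rank $e_{\mathbf w}$, and
- $a_r=g_rY_{\mathbf w}(v,z)$ is nonzero unless $g_rY_{\mathbf w}\equiv0$.

This is possible because the last two conditions exclude only a proper algebraic set. By Proposition 5, $s=s(p)$ for some $p$. By Proposition 4, some transversal $p'$ has $s(p')\notin\operatorname{span}\mathbf w$. So some step enlarges the span.

It follows that $d\ge k$ if and only if at most $m$ steps lead to a list for which $\partial_vY_{\mathbf w}$ has rank at least $k$ at some point. The steps and that point form the certificate.

The verifier must also test whether $g_rY_{\mathbf w}\equiv0$. Consider an integer polynomial of degree less than $\Delta$ whose coefficients are bounded in absolute value by $2^\tau$. By Kronecker substitution and Cauchy's root bound, it is zero if and only if it vanishes at
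$$(\beta,\beta^\Delta,\beta^{\Delta^2},\dots),\qquad \beta=2^{\tau+1}.$$
By Proposition 5 and repeated squaring, this test takes polynomially many real operations.

*Computability.* The existence of a step that appends a prescribed vector is a first-order sentence over the reals, and is thus decidable. This yields a list spanning $W$, and then $d$.

To find $\Phi$, start with $h$. Whenever there are a component $\phi$ and a field $F\in\{f_0,g_{w_1},\dots,g_{w_q}\}$ such that $F\phi(v)-F\phi(v')$ lies outside the ideal generated by the current differences, add $F\phi$. Ideal membership is decidable, and the process stops by the ascending chain condition. The final ideal is invariant under each $F$ acting simultaneously on $v$ and $v'$. It therefore contains the differences of all members of $\mathcal O$. The rational lines in the proof of Proposition 1 are found by enumeration, since missing $S$ is a first-order condition.

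*Hardness.* It is $\exists\mathbb R$-hard to decide whether an integer polynomial of degree at most six takes a positive value at some real point [17, Lemma 2.8]. Change its sign and replace each variable by a difference of two variables. The question becomes whether a polynomial $P(x)=\sum_\mu\gamma_\mu x^\mu$ of degree at most six is negative somewhere on the open orthant. We may assume that $P$ is not constant.

Write each monomial as $x^\mu=\lambda_{\mu,1}\cdots\lambda_{\mu,6}$, where each factor is a variable or $1$. Take constant species $x$ and $b$, and further species governed by
$$\partial_t\zeta_1=\alpha_1,\quad\partial_t\zeta_2=\alpha_2b,\quad\partial_t\xi_{\mu,j}=\lambda_{\mu,j}\,\xi_{\mu,j-1},\quad\partial_t\eta_j=\eta_{j-1}\qquad(1\le j\le6).$$
Here $\xi_{\mu,0}=\zeta_1$, $\eta_0=\zeta_2$ and $\alpha_1,\alpha_2\in[0;2]$. Each right-hand side is realized by one catalytic reaction with at most two reactants.

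Let $h=\eta_6+\sum_\mu\gamma_\mu\xi_{\mu,6}$ and $h_j=f_0^jh$. The fields $g_1$ and $g_2$ annihilate $h_0,\dots,h_5$, and
$$h_6=P\zeta_1+\zeta_2,\qquad h_7=P+b,\qquad g_1h_6=P,\qquad g_2h_6=b .$$
All fields annihilate $P$ and $b$.

If $P\ge0$ on the orthant, the patterns of $\operatorname{span}\{h_0,\dots,h_7\}$ are $0$ and $\pm(1,1)$, where we omit the uncontrolled coordinates. This span is then closed, so $d\le8$.

Otherwise $(-1,1)$ is a pattern of $h_6$. Then $b-P\in\mathcal O$, so $\mathcal O$ contains $h_0,\dots,h_6,b,P$. Among these nine polynomials, only $h_j$ involves $\eta_{6-j}$ and only one involves $b$, while $P$ is not constant. Their gradients are thus generically independent, and $d\ge9$. ∎

Finally, no computable construction can be coarsest on the whole orthant if the competing maps are unrestricted.

**Theorem 6 (Unrestricted Maps).** Given a CCRN, a polynomial observable and two rational states, it is undecidable whether some optimality-preserving map on $X$ identifies the two states.

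*Proof.* Consider the ring generated by the integers and the functions $t$, $\sin t^j$ and $\sin(t\sin t^j)$ for $j\ge1$. It is undecidable whether a member of this ring takes a positive value on $\mathbb R$ [18]. The ring is stable under negation and under $t\mapsto-t$. So it is also undecidable whether a member $a$ satisfies $a(t)\ge0$ for all $t\ge0$.

Take the function $t$ and the pairs $(\sin\vartheta,\cos\vartheta)$ for $\vartheta=t^j$ and $\vartheta=t\sin t^j$, with $j$ up to the largest index occurring in $a$. These solve a polynomial initial value problem with integer data. Write each variable as a difference of two species, and assign the positive monomials of its derivative to the first and the negative ones, with reversed sign, to the second [19].

This gives a mass-action network with fixed rates, a solution $\xi(t)$ with rational initial value, and a polynomial $P$ with $a(t)=P(\xi(t))$. All solutions exist for all $t\ge0$. Indeed, the equations for the species of each pair are linear in those species, with coefficients that depend only on earlier ones.

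Add constant species $b_1,b_2$ and three reactions with rates in $[0;1]$ such that
$$\partial_t\zeta_1=\alpha_1b_1+\alpha_3b_2,\qquad\partial_t\zeta_2=\alpha_2b_1+\alpha_3b_2 .$$
Add also a difference $\theta$ of two species with $\partial_t\theta=(f_0P)\zeta_1$. Every pair $(v,T)$ is admissible. The observable $h=P\zeta_1+\zeta_2-\theta$ satisfies
$$\partial_th=b_1(\alpha_1P+\alpha_2)+b_2\,\alpha_3(P+1).$$
Let $v$ and $v'$ have $\xi=\xi(0)$, with $b=(1,0)$ and $b=(0,1)$ respectively, and all other coordinates zero.

Suppose that $a\ge0$ on $[0;\infty)$. Consider the forward invariant set of states with $\xi$ on the forward orbit of $\xi(0)$ and $b\in\{(1,0),(0,1)\}$. On this set, $\partial_th$ ranges over $[0;P+1]$ for either value of $b$. Identify two states of this set when they have the same $(\xi,h)$, and make no other identifications. The quotient map is optimality-preserving and identifies $v$ with $v'$.

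Suppose instead that $a(t_0)<0$ for some $t_0\ge0$. The largest values of $h$ at time $T$ from $v$ and from $v'$ are
$$\int_0^T\big(\max\{a,0\}+1\big)\,dt\qquad\text{and}\qquad\int_0^T\max\{a+1,0\}\,dt .$$
They differ for $T>t_0$, so no optimality-preserving map identifies $v$ with $v'$. ∎

## VI. Evaluation

Three examples, worked out exactly, separate the classes of reductions.

*Partitions.* Take the reactions
$$A_1\xrightarrow{[1;2]}A_1+2B,\qquad A_2\xrightarrow{[2;4]}A_2+B .$$
The partition $\{\{A_1,A_2\},\{B\}\}$ is not a species equivalence, since the two reactions produce different amounts of $B$. Their lumped reaction vectors form a single class, however, and
$$f_0v_B=3(v_{A_1}+v_{A_2}),\qquad g_{(1,1)}v_B=v_{A_1}+v_{A_2}.$$
By Theorem 3, the partition is optimality-preserving.

*Protein-interaction networks.* The binding model of [1] has a ligand $B$ and species $A_b$ for $b\in\{0,1\}^\ell$. Each free site binds $B$ with a rate in $[9.95;10.05]$, and each occupied site releases it with a rate in $[0.05;0.15]$. There are $\ell2^\ell$ independent inputs. Species equivalence yields $\ell+2$ variables.

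Let $h=v_B$, and put
$$y_1=v_B,\qquad y_2=\sum_b(\ell-|b|)\,v_{A_b},\qquad y_3=\sum_b|b|\,v_{A_b}.$$
Similar site counts appear for uncontrolled models in [6]. Every binding changes $y$ by $(-1,-1,1)$ and every release by the opposite vector, so there is a single class. Theorem 3 gives the exact lumped system
$$-\partial_ty_1=-\partial_ty_2=\partial_ty_3=(10+0.05\,\hat u)\,y_1y_2-(0.1-0.05\,\hat u)\,y_3,\qquad|\hat u|\le1 .$$
Up to sign, the class vector is a pattern of $h$. Hence $\mathcal O$ contains $y_1$, $10y_1y_2-0.1y_3$ and $y_1y_2+y_3$, so $d\ge3$. By Theorem 2, no analytic optimality-preserving map on $X$ that retains $v_B$ has fewer than three components.

*Nonlinear macro-variables.* In Example 1, the gradients of $f_0v_B=\sum_iv_{A_i}^2$ span all the directions $A_i$. By Theorem 3, every optimality-preserving linear map that retains $v_B$ has full rank $\ell+1$. The classical observation space, which keeps all inputs, contains $v_B$ and each $v_{A_i}^2$, so it gives no reduction either. Example 2 has two variables and one input for every $\ell$.

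## VII. Conclusion

For a mass-action CCRN with polynomial observables, the span of the switching patterns determines which controls are needed. Retaining only these controls gives the coarsest open-loop lumping. It is polynomial, and it has the least dimension among analytic optimality-preserving maps. The linear version of the problem is solvable in deterministic polynomial time, and the generic local version in randomized polynomial time. On the whole orthant, the dimension problem is $\exists\mathbb R$-complete, and lumpability by unrestricted maps is undecidable. We leave open when the lumped system can itself be realized as a mass-action network.

## VIII. Proof of Proposition 5

*Proof.* By induction, each component of $\mathcal D^jh$ is a polynomial in $z$ with coefficients in $\mathcal O[\mathbf w]$. This gives 1).

For 2), let $\mathbb K=\mathbb R(v,z)$ and $F=f_0+\sum_iz_{i0}g_{w_i}$. Gradients are taken in $v$ and written as rows. For $\omega\in\mathbb K^n$, define $\mathcal L\omega=\mathcal D\omega+\omega\,\partial_vF$. Then
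$$\nabla\mathcal D\phi=\mathcal L\nabla\phi,\qquad\mathcal L(a\omega)=(\mathcal Da)\,\omega+a\,\mathcal L\omega\qquad(a\in\mathbb K).$$
Let $\Omega_j$ be the $\mathbb K$-span of the gradients of the components of $h,\dots,\mathcal D^{j-1}h$, with $\Omega_0=\{0\}$. If $\Omega_{j+1}=\Omega_j$, then $\Omega_j$ is $\mathcal L$-invariant and the sequence is constant from there on. As the dimensions are at most $n$, the space $\Omega=\Omega_n$ is $\mathcal L$-invariant. Its dimension is $e_{\mathbf w}$.

We claim that the reduced row echelon basis $(\omega_a)$ of $\Omega$ does not depend on $z$. Otherwise, let $j\ge0$ be maximal such that the basis depends on some $z_{ij}$. Write $\mathcal L\omega_a=\sum_b\lambda_{ab}\omega_b$. The entries of $\omega_a$ in pivot columns are constants. Hence $\lambda_{ab}$ is the entry of $\omega_a\partial_vF$ in the $b$-th pivot column. It follows that
$$\mathcal D\omega_a=\sum_b\lambda_{ab}\omega_b-\omega_a\partial_vF$$
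does not depend on $z_{i,j+1}$. But the derivative of $\mathcal D\omega_a$ with respect to $z_{i,j+1}$ is $\partial\omega_a/\partial z_{ij}$. So this derivative vanishes for all $a$, a contradiction.

Thus $\Omega$ is defined by linear equations over $\mathbb R(v)$. A vector that is polynomial in $z$, with coefficients in $\mathbb R(v)^n$, therefore lies in $\Omega$ only if all its coefficients do. If $\phi\in\mathbb R[v]$ has $\nabla\phi\in\Omega$, then
$$\mathcal L\nabla\phi=\nabla f_0\phi+\sum_iz_{i0}\nabla g_{w_i}\phi\in\Omega .$$
So $\nabla f_0\phi$ and all $\nabla g_{w_i}\phi$ lie in $\Omega$. Hence $\Omega$ contains the gradients of all members of $\mathcal O[\mathbf w]$. All minors of order $e_{\mathbf w}+1$ formed from these gradients vanish identically. At any point, the gradients thus span a space of dimension at most $e_{\mathbf w}$. Together with 1), this proves 2).

For 3), let $\psi$ be a polynomial in $v$. Then $\mathcal D^j\psi$ is the $j$-th derivative at $t=0$ of $\psi$ along the formal solution of (1) with input $\sum_{i,l}z_{il}\,w_i\,t^l/l!$. The Taylor coefficients of this solution up to order $n-1$ are obtained successively from (1) by truncated power series arithmetic. This takes polynomially many operations. Forward differentiation of the resulting circuit yields $\partial_vY_{\mathbf w}$.

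Each application of $\mathcal D$ raises the degree by at most the degree of $F$. It multiplies the sum of the absolute values of the coefficients, and the common denominator, by at most numbers of polynomial bit length. After fewer than $n$ applications, degrees and bit lengths are therefore polynomially bounded. The same bounds hold for the intermediate results of the circuit, which are partial sums of products of Taylor coefficients of monomials, and their first derivatives. Evaluation at a rational point thus takes polynomial time. ∎
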